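# LOOPLESS RANDOM VARIATE GENERATION FOR EXPONENTIALLY AND POLYNOMIALLY TILTED STABLE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an exact generator without a loop for the exponentially tilted unilateral stable distribution. For every index $0<\alpha<1$ and every tilt, it makes at most one acceptance test and evaluates Zolotarev's function at most twice. Earlier uniformly fast generators bound only the expected number of iterations. The method rests on a family of planar sets whose areas are known exactly. The same sets give loopless generators for Zolotarev's distribution and for the polynomially tilted unilateral stable laws. For exponentially tilted totally skewed stable laws with $1\le\alpha<2$, five tests always suffice. When real arithmetic, elementary functions and uniform random numbers have unit cost, all these generators have worst-case time bounded uniformly in the parameters.

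KEYWORDS AND PHRASES. Random variate generation. Tempered stable distribution. Acceptance-complement method. One-liners. Worst-case time analysis. Probability inequalities.

## Introduction

For $0<\alpha<1$, let $S_\alpha$ be the positive random variable with $\mathbf E\{e^{-\lambda S_\alpha}\}=e^{-\lambda^\alpha}$, $\lambda\ge0$, and let $g_\alpha$ be its density. Put $\bar\alpha=1-\alpha$ and

$$B(u)=\frac{\sin u}{(\sin \alpha u)^{\alpha}(\sin\bar\alpha u)^{\bar\alpha}},\qquad K(u,y)=\left(B(u)\,y^{\bar\alpha}\right)^{-1/\alpha},\qquad 0<u<\pi,\ y>0 .$$

Up to a power, $B$ is Zolotarev's function. Kanter (1975) showed that

$$S_\alpha\stackrel{\mathcal L}{=}K(U,E),\tag{1}$$

with $U$ uniform on $(0,\pi)$ and $E$ an independent standard exponential. A stable variate therefore costs a fixed number of operations. We show that this remains true after tilting.

The exponentially tilted variable $S_{\alpha,\lambda}$ has density $e^{\lambda^\alpha-\lambda x}g_\alpha(x)$. Rejection from $g_\alpha$ takes $e^{\lambda^\alpha}$ iterations on average, which Hofert (2011) reduced to $O(1+\lambda^\alpha)$. The first uniformly fast generator is the double rejection method of Devroye (2009), whose Theorem 3 bounds the expected number of loops by about $8.11$ for all $\alpha$ and $\lambda$. Qu, Dassios and Zhao (2021) replaced it by a single two-dimensional rejection. Their bound, about $4.22$, is the best published one that we know. In these methods the number of iterations is an unbounded random variable.

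Our main result, Theorem 2, lowers the number of passes to one, on every run and for all $0<\alpha<1$ and $\lambda\ge0$. The output is still given by Kanter's function $K$. Its arguments come from a uniform point in a random planar set of known area. We squeeze this set between a parabolic region and a rectangle, so tightly that one test is enough.

Devroye (2009) also gave a generator with uniformly bounded expected time for the polynomially tilted variable $T_{\alpha,\beta}$, of density proportional to $x^{-\beta}g_\alpha(x)$, when $\beta\ge0$. Theorem 3 gives a worst-case bound on the whole range $\beta>-\alpha$.

Totally skewed stable laws with $1\le\alpha<2$ can be exponentially tilted as well. Grabchak (2026) found an exact rejection method for them. For fixed tuning parameters, its rejection constant tends to infinity with the tilt. The generator of Theorem 4 stops after at most five tests.

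The device that removes the loop is the acceptance-complement method of Kronmal and Peterson (1981), which we use with a preliminary coin flip as in Devroye (2026). Greaves (2026) used that method to obtain one-liners, in the extended sense of Devroye (1996), for the gamma, Poisson and binomial laws. Devroye (2026) applied it to all univariate log-concave densities with known mode that can be evaluated at unit cost. These results do not cover our problem, in which the density is only available as an integral or a series.

Throughout, real numbers are handled exactly. Arithmetic operations, comparisons, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ and independent uniform $(0,1)$ variates $\xi_1,\xi_2,\ldots$ each cost one unit. We use no gamma function, integer part or root finder. The symbol $G_a$ denotes a gamma variable with shape $a$, and $|D|$ is the area of a set $D$.

## The exponentially tilted law as a mixture

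Let $0<\alpha<1$. On $(0,\pi)\times(0,1)$, define

$$W(u,v)=B(u)\,v^{\bar\alpha}(1-v)^{\alpha},\qquad D_w=\{(u,v):W(u,v)\ge w\}.$$

THEOREM 1. *For $0\le w\le1$,*

$$|D_w|=\pi(1-w).\tag{2}$$

*Let $\lambda\ge0$ and $T=\lambda^\alpha+G_2$. Given $T$, let $(U,V)$ be uniform on $D_{\lambda^\alpha/T}$. Then*

$$S_{\alpha,\lambda}\stackrel{\mathcal L}{=}K(U,TV).$$

When $\lambda=0$, the set is the whole rectangle and $TV$ is exponential, so we recover (1).

PROOF. Take independent $U_0,E,E'$, the first uniform on $(0,\pi)$ and the others exponential. Put $S=K(U_0,E)$ and $L=\lambda^\alpha$. Given $S$, the event $\Omega=\{E'\ge\lambda S\}$ has probability $e^{-\lambda S}$. Hence $\mathbf P\{\Omega\}=e^{-L}$, and conditionally on $\Omega$, $S$ is distributed as $S_{\alpha,\lambda}$.

The variables $T_0=E+E'$ and $V_0=E/T_0$ are independent, with $T_0\stackrel{\mathcal L}{=}G_2$ and $V_0$ uniform. Put $W_0=W(U_0,V_0)$. Raising the inequality that defines $\Omega$ to the power $\alpha$ gives

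$$\Omega=\{T_0W_0\ge L\}.$$

Since $L$ is arbitrary, $T_0W_0$ is exponential. By independence, $\mathbf E\{W_0^n\}=n!/(n+1)!=1/(n+1)$ for all integers $n\ge0$. Thus $W_0$ is uniform on $(0,1)$, which is (2).

Conditionally on $\Omega$, the triple $(T_0,U_0,V_0)$ has density $\pi^{-1}te^{L-t}$ on the set where $t>L$ and $(u,v)\in D_{L/t}$. For fixed $t$ this is constant in $(u,v)$. By (2), its marginal in $t$ is $(t-L)e^{-(t-L)}$. The conditional law of the triple is therefore that of $(T,U,V)$. Finally, $S=K(U_0,T_0V_0)$. $\square$

REMARK 1. The exponential law of $(E'/S)^\alpha$ is classical (Shanbhag and Sreehari, 1977). Through the moments of $W_0$, (2) is also equivalent to the known value of $\int_0^\pi B(u)^b\,du$ (Mallows, 1980; Devroye, 2009). The idea of sampling the tilted law in two dimensions comes from Devroye (2009). What we add is the use of these facts to obtain uniform distributions with an elementary normalization constant. $\square$

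## The shape of the level sets

Fix $0<w<1$. With $B(0)=\alpha^{-\alpha}\bar\alpha^{-\bar\alpha}$, write

$$W(u,v)=\frac{F(v)}{\zeta(u)},\qquad \zeta(u)=\frac{B(0)}{B(u)},\qquad F(v)=\left(\frac v{\bar\alpha}\right)^{\bar\alpha}\left(\frac{1-v}{\alpha}\right)^{\alpha}.$$

The width and height of $D_w$ are determined by the equations $\zeta=1/w$ and $F=w$. We need explicit approximations of their roots, with small relative error for all $\alpha$ and $w$. For the width, set

$$p=\alpha\bar\alpha\le\frac14,\qquad k=\frac{27p}{5},\qquad a=\sqrt{\frac{1-w}{1-w+kw}} .$$

LEMMA 1. *The function $\zeta$ increases from $1$ to $\infty$ on $[0,\pi)$, and*

$$\zeta(xu)-1\le x^2(\zeta(u)-1),\qquad 0\le x\le1.\tag{3}$$

*The root $u^*$ of $\zeta(u^*)=1/w$ satisfies $\pi a\le u^*\le\frac87\pi a$.*

PROOF. Put $z=(u/\pi)^2$. Euler's product for the sine gives

$$\zeta(u)=\prod_{j\ge1}f(z/j^2),\qquad f(z)=\frac{(1-\alpha^2z)^\alpha(1-\bar\alpha^2z)^{\bar\alpha}}{1-z}.$$

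The series

$$\log f(z)=\sum_{n\ge1}\left(1-\alpha^{2n+1}-\bar\alpha^{2n+1}\right)\frac{z^n}{n}$$

has positive coefficients, the first being $3p$. (This positivity also underlies the gaussian bounds of Devroye (2009) and Greaves (2026).) So $\zeta-1$ is a power series in $z$ with positive coefficients and no constant term. This proves monotonicity and (3). Also, $B(u)\to0$ as $u\to\pi$.

We claim that

$$\frac{kz}{1.3-z}\le\zeta(u)-1\le\frac{kz}{1-z}.\tag{4}$$

The arithmetic-geometric mean inequality gives

$$f(z)\le\frac{1-(1-3p)z}{1-z}=1+\frac{3pz}{1-z}.$$

Since $\sum_{j\ge2}1/(j^2-1)=3/4$, the product $\Pi=\prod_{j\ge2}f(z/j^2)$ is at most $e^{9pz/4}$. Use $p\le1/4$ and the inequality $e^t-1\le t/(1-t/2)$, $0\le t<2$, to obtain

$$\zeta(u)-1=f(z)-1+f(z)(\Pi-1)\le\frac{pz}{1-z}\left(3+\frac94\cdot\frac{1-z/4}{1-9z/32}\right).$$

The last factor is at most $3+54/23<27/5$. This is the upper bound in (4).

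The geometric-harmonic mean inequality gives

$$f(z)-1\ge\frac{(1-\alpha^2z)(1-\bar\alpha^2z)}{(1-pz)(1-z)}-1=\frac{3pz-p(1-p)z^2}{(1-pz)(1-z)}\ge\frac{pz(3-z)}{1-z}.$$

For $j\ge2$ we use $f(z/j^2)-1\ge3pz/j^2$. Since $3(\pi^2/6-1)>1.9$,

$$\zeta(u)-1\ge\sum_{j\ge1}\left(f(z/j^2)-1\right)\ge\frac{pz(4.9-2.9z)}{1-z}.$$

The lower bound in (4) follows because

$$(4.9-2.9z)(1.3-z)-5.4(1-z)=0.97-3.27z+2.9z^2$$

has negative discriminant and is therefore positive.

At $u=u^*$, the middle term of (4) is $(1-w)/w$. Solving for $z$ gives $a^2\le z\le1.3a^2$, and $1.3<(8/7)^2$. $\square$

The function $F$ is concave, vanishes at $0$ and $1$, and has its maximum $1$ at $\bar\alpha$. Let $v_-<\bar\alpha<v_+$ be the roots of $F=w$. For $0<c<1$, define

$$q=1-w^{1/c},\qquad d_0=\left(c-\tfrac12\right)q+\sqrt{\left(c-\tfrac12\right)^2q^2+2(1-c)q},\qquad r(c)=\begin{cases}c\,d_0,&c\ge\frac12,\\[2pt] \frac89\,c\,d_0,&c<\frac12.\end{cases}\tag{5}$$

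Put $r_+=r(\alpha)$ and $r_-=r(\bar\alpha)$.

LEMMA 2. *For both signs, $r_\pm\le|v_\pm-\bar\alpha|\le\frac98r_\pm$.*

PROOF. Take $c=\alpha$ for the plus sign and $c=\bar\alpha$ for the minus sign. Let $n=(1-c)/c$, and for $0\le d\le1$ put

$$\varphi(d)=1-(1-d)\left(1+\frac dn\right)^n,\qquad \varphi_0(d)=\frac{(1+n)d^2}{2n+(1-n)d}.$$

Then $F(\bar\alpha\pm cd)=(1-\varphi(d))^c$. Thus $|v_\pm-\bar\alpha|=cd^*$, where $\varphi(d^*)=q$. The number $d_0$ in (5) solves $\varphi_0(d_0)=q$.

With $t=(1-n)d/n>-1$,

$$\varphi'(d)=\left(1+\frac1n\right)d\left(1+\frac dn\right)^{n-1},\qquad \varphi_0'(d)=\left(1+\frac1n\right)d\,\frac{4+t}{(2+t)^2}.$$

So both functions increase from $0$ to $1$. Since $\varphi_0(d)/d$ is increasing,

$$\varphi_0(8d/9)\le\tfrac89\varphi_0(d).\tag{6}$$

The function $\varphi_0$ comes from the first Padé approximant of the power in $\varphi$. Indeed, with $\sigma=d/(2n+d)$,

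$$1-\varphi(d)=(1-d)e^{2n\operatorname{artanh}\sigma},\qquad 1-\varphi_0(d)=(1-d)e^{2\operatorname{artanh}(n\sigma)}.$$

By convexity of $\operatorname{artanh}$ on $[0,1)$, we have $\varphi\le\varphi_0$ when $n\le1$, and $\varphi\ge\varphi_0$ when $n\ge1$.

Suppose that $c\ge1/2$, so that $n\le1$ and $t\ge0$. Bernoulli's inequality gives $(1+d/n)^{1-n}\le1+t$. Hence

$$\frac{\varphi'(d)}{\varphi_0'(d)}\ge\frac{(2+t)^2}{(1+t)(4+t)}\ge\frac89,$$

where the last step is equivalent to $(t-2)^2\ge0$. So $\frac89\varphi_0\le\varphi\le\varphi_0$. By (6), $\varphi_0(8d^*/9)\le q\le\varphi_0(d^*)$, and therefore $d_0\le d^*\le\frac98d_0$.

Suppose that $c<1/2$, so that $n>1$ and $\tau=-t\in[0,1)$. Then

$$\log\frac{\varphi'(d)}{\varphi_0'(d)}\le\tau+2\log\left(1-\frac\tau2\right)-\log\left(1-\frac\tau4\right)\le-\frac{\tau^2}4+\frac\tau3\le\frac19<\log\frac98 .$$

So $\varphi_0\le\varphi\le\frac98\varphi_0$. By (6), $\varphi(8d_0/9)\le q\le\varphi(d_0)$, and therefore $\frac89d_0\le d^*\le d_0$. $\square$

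We can now compare every level set with two fixed figures,

$$P=\{(x,y):x\ge0,\ 0\le y\le1-x^2\},\qquad R=[0,8/7]\times[0,9/8].$$

Their areas are $2/3$ and $9/7$, so $|R\setminus P|=13/21$. Define

$$\Phi_\pm(x,y)=(\pi ax,\ \bar\alpha\pm r_\pm y),\qquad I=\Phi_+(P)\cup\Phi_-(P),\qquad O=\Phi_+(R)\cup\Phi_-(R).$$

LEMMA 3. *Up to sets of area zero, $I\subseteq D_w\subseteq O$.*

PROOF. On $D_w$ we have $F(v)\ge w\zeta(u)$. As $F\le1\le\zeta$, this forces $u\le u^*$ and $v_-\le v\le v_+$. Lemmas 1 and 2 now give $D_w\subseteq O$.

Let $(x,y)\in P$. By Lemma 2, $F(\bar\alpha\pm r_\pm)\ge w$, so concavity gives

$$F(\bar\alpha\pm r_\pm y)\ge1-y(1-w).$$

By Lemma 1, $\zeta(\pi a)\le1/w$, so (3) gives

$$w\,\zeta(\pi ax)\le w+x^2(1-w).$$

Thus $F-w\zeta\ge(1-w)(1-y-x^2)\ge0$ at the point $\Phi_\pm(x,y)$. $\square$

## The generator and its worst-case time

Put

$$\rho=\frac{a(r_++r_-)}{1-w}.$$

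The maps $\Phi_\pm$ multiply areas by $\pi ar_\pm$. By (2),

$$|I|=\frac{2\rho}3|D_w|,\qquad |O\setminus I|=\frac{13\rho}{21}|D_w|.\tag{7}$$

Lemma 3 and the first identity give $\rho\le3/2$. Consequently

$$\frac{13\rho}{21}\le\frac{13}{14}<1,$$

and this number can serve as a probability. Below, a random sign is $+$ with probability $r_+/(r_++r_-)$, and "return" halts the algorithm.

```
(generator for a uniform point in D_w)

with probability 13ρ/21 do
    generate (X,Y) uniformly on R \ P, and a random sign ±
    set (U,V) ← Φ±(X,Y)
    if (U,V) ∈ D_w then return (U,V)
generate (X,Y) uniformly on P, and a new random sign ±
return Φ±(X,Y)
```

Both figures are sampled directly. The point $(\xi_1^{1/3}\xi_2,\ 1-\xi_1^{2/3})$ is uniform on $P$. The set $R\setminus P$ consists of three pieces:

| piece | area | uniform point |
|---|---|---|
| $[0,1]^2\setminus P$ | $1/3$ | $(\xi_1^{1/3},\ 1-\xi_1^{2/3}\xi_2)$ |
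| $(1,8/7]\times[0,1]$ | $1/7$ | $(1+\xi_1/7,\ \xi_2)$ |
| $[0,8/7]\times(1,9/8]$ | $1/7$ | $(8\xi_1/7,\ 1+\xi_2/8)$ |

One further uniform variate decides both whether to enter the first block and which piece to use.

To generate $S_{\alpha,\lambda}$ for $\lambda>0$, draw $T=\lambda^\alpha+G_2$, run the algorithm with $w=\lambda^\alpha/T$, and return $K(U,TV)$. For $\lambda=0$, use (1). The appendix lists all the steps.

THEOREM 2. *For all $0<\alpha<1$ and $\lambda\ge0$, this procedure returns a variate distributed exactly as $S_{\alpha,\lambda}$. It has no loop. Every run uses at most nine uniform variates, one acceptance test and two evaluations of $B$. The number of operations, set-up included, is bounded by an absolute constant.*

PROOF. Fix $w\in(0,1)$. The sign is chosen with probability proportional to the Jacobian of $\Phi_\pm$. Hence the candidate in the first block is uniform on $O\setminus I$, and the point in the last line is uniform on $I$.

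Let $\Delta$ be a Borel set. By (7) and Lemma 3, the first block returns a point of $\Delta$ with probability

$$\frac{|O\setminus I|}{|D_w|}\cdot\frac{|\Delta\cap(D_w\setminus I)|}{|O\setminus I|}=\frac{|\Delta\cap(D_w\setminus I)|}{|D_w|}.$$

In particular, the last line is reached with probability $|I|/|D_w|$. It therefore contributes $|\Delta\cap I|/|D_w|$. The two contributions add up to $|\Delta\cap D_w|/|D_w|$, so the output is uniform on $D_w$. Theorem 1 now gives exactness.

Two uniforms produce $G_2$. The coin flip and the first block use at most four, and the last two lines use three. The function $B$ is evaluated at most once at each of the two points. Everything else is a fixed list of elementary formulas. $\square$

REMARK 2. One may instead draw uniform points from the rectangle $O$ until one falls in $D_w$. The expected number of iterations is $9\rho/7\le27/14<1.93$. So even this plain rejection method improves on the bounds $8.11$ and $4.22$. $\square$

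## Zolotarev's distribution and polynomial tilting

For $0<\alpha<1$ and $b\ge0$, Devroye (2009) introduced the variable $Z_{\alpha,b}$ with density proportional to $B(u)^b$ on $(0,\pi)$. His Theorem 1 states that, for $\beta\ge0$ and independent arguments,

$$T_{\alpha,\beta}\stackrel{\mathcal L}{=}K\left(Z_{\alpha,\beta/\alpha},\ G_{1+\beta\bar\alpha/\alpha}\right).\tag{8}$$

His Theorem 2 bounds the expected cost of generating $Z_{\alpha,b}$ by rejection. In our setting, only the law of the level $w$ has to change.

We also use Theorem 6 of Greaves (2026): a single loopless algorithm, made of elementary functions and comparisons, produces $G_a$ from three uniforms for all $a>0$.

THEOREM 3. *Let $0<\alpha<1$.*

*(i) Let $b>0$ and $w=\xi_1^{1/b}\xi_2^{1/(b+1)}$. Given $w$, let $(U,V)$ be uniform on $D_w$. Then $U\stackrel{\mathcal L}{=}Z_{\alpha,b}$. Thus $Z_{\alpha,b}$ can be generated without a loop and with at most one acceptance test.*

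*(ii) For $\beta>-\alpha$, $T_{\alpha,\beta}$ has an exact loopless generator whose number of operations is bounded by an absolute constant.*

PROOF. The variable $w$ has the beta density $b(b+1)s^{b-1}(1-s)$ on $(0,1)$. By (2), the density of $(U,V)$ is

$$\int_0^{W(u,v)}\frac{b(b+1)s^{b-1}(1-s)}{\pi(1-s)}\,ds=\frac{b+1}{\pi}B(u)^b\,v^{b\bar\alpha}(1-v)^{b\alpha}.$$

This is a product, and (i) follows.

For $\beta>0$, combine (i), (8) and Greaves's generator. For $\beta=0$, use (1). For $-\alpha<\beta<0$, use the known identity (see James, 2010)

$$T_{\alpha,\beta}\stackrel{\mathcal L}{=}T_{\alpha,\beta+\alpha}/Y,$$

where $Y$ is an independent beta $(\beta+\alpha,1-\alpha)$ variable, obtained from two gamma variates. To check it, recall that $\mathbf E\{S_\alpha^{-s}\}=\Gamma(1+s/\alpha)/\Gamma(1+s)$ for $s>-\alpha$. Hence, for all real $s\ge0$,

$$\frac{\mathbf E\{T_{\alpha,\beta}^{-s}\}}{\mathbf E\{T_{\alpha,\beta+\alpha}^{-s}\}}=\frac{\Gamma(\beta+\alpha+s)\Gamma(\beta+1)}{\Gamma(\beta+\alpha)\Gamma(\beta+1+s)}=\mathbf E\{Y^s\},$$

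and Mellin transforms determine the laws. $\square$

## Tilted stable distributions on the real line

In this section $1\le\alpha<2$. We normalize the stable variable $S_\alpha$ that is totally skewed to the right by

$$\mathbf E\{e^{-\lambda S_\alpha}\}=\begin{cases}e^{\lambda^\alpha},&1<\alpha<2,\\ \lambda^\lambda,&\alpha=1,\end{cases}\qquad\lambda>0$$

(see Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). As before, $S_{\alpha,\lambda}$ is obtained by multiplying the density by $e^{-\lambda x}$ and normalizing.

Put $\varepsilon=\alpha-1$ and $\delta=\varepsilon/\alpha\in[0,1/2)$. In this normalization, and with the angle shifted by $\pi/2$, the formula of Chambers, Mallows and Stuck (1976) says that (1) holds with

$$K(u,y)=\begin{cases}-\dfrac{y^\delta\sin\alpha u}{(\sin u)^{1-\delta}(\sin\varepsilon u)^\delta},&1<\alpha<2,\\[10pt] -u\cot u+\log\dfrac{u}{\sin u}-\log y,&\alpha=1.\end{cases}$$

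See also Weron (1996).

Write $\mathcal S(u)=(\sin u)/u$. For $\alpha>1$, define

$$\kappa(u)=\frac{\mathcal S(\alpha u)}{\mathcal S(u)^{1-\delta}\mathcal S(\varepsilon u)^\delta},\qquad h_1(u)=\frac{1-\kappa(u)}\delta,\qquad h_2(v)=v-1-\frac{v^\delta-1}{\delta}.$$

For $\alpha=1$, take the limits as $\alpha\downarrow1$:

$$h_1(u)=1-u\cot u-\log\mathcal S(u),\qquad h_2(v)=v-1-\log v.$$

On $(0,\pi)\times(0,\infty)$, let

$$H(u,v)=v^\delta h_1(u)+h_2(v),\qquad C_t=\{(u,v):H(u,v)\le t\}.$$

The sets $C_t$ take the place of $D_w$.

LEMMA 4. *For $0<u<\pi$ and $v>0$,*

$$|\sqrt v\,e^{iu}-1|^2\le3H(u,v).\tag{9}$$

*For $t>0$ and $d=t/4+\sqrt{t^2/16+t}$, the set $C_t$ contains the rectangle*

$$Q_t=\left(0,\frac{\sqrt2\,d}{2+d}\right)\times(1,1+d),$$

*whose area is $t/\sqrt2$.*

PROOF. The quotient $(v^\delta-1)/\delta$ is nondecreasing in $\delta$. Comparison with $\delta=1/2$ and $\delta=0$ gives

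$$(\sqrt v-1)^2\le h_2(v)\le v-1-\log v.\tag{10}$$

Next we show that

$$h_1(u)\ge1-\cos u\quad(0<u<\pi),\qquad h_1(u)\le u^2\quad(0<u\le\pi/2).\tag{11}$$

It suffices to take $\alpha>1$. Let $m=\mathcal S(\varepsilon u)/\mathcal S(u)$, so that $1\le m\le u/\sin u$. Expanding $\sin(u+\varepsilon u)$ gives

$$\kappa(u)=(1-\delta)m^{-\delta}\cos\varepsilon u+\delta m^{1-\delta}\cos u.$$

The function $\psi(\mu)=(1-\delta)\mu^{-\delta}+\delta\mu^{1-\delta}\cos u$ has derivative $\delta(1-\delta)\mu^{-1-\delta}(\mu\cos u-1)$. This is nonpositive on $[1,m]$, where $\mu\cos u\le\max(0,u\cot u)\le1$. Hence

$$\kappa(u)\le\psi(m)\le\psi(1)=1-\delta(1-\cos u),$$

which is the first half of (11).

Now let $u\le\pi/2$. Then $m^{1-\delta}\cos u\ge1-u^2/2$, and

$$m^{-\delta}\cos\varepsilon u\ge m^{-\delta}+\cos\varepsilon u-1\ge1-\delta\log m-\frac{\varepsilon^2u^2}2.$$

Since $(1-\delta)/\delta=1/\varepsilon$, we get $h_1(u)\le\log m+(1+\varepsilon)u^2/2$. Write $-\log\mathcal S(u)=\sum_{n\ge1}c_nu^{2n}$, where all $c_n>0$. Then

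$$\log m=\sum_{n\ge1}c_n(1-\varepsilon^{2n})u^{2n}\le(1-\varepsilon)\sum_{n\ge1}2nc_nu^{2n}=(1-\varepsilon)(1-u\cot u).$$

The same series shows that $(1-u\cot u)/u^2$ is increasing. It is therefore at most $4/\pi^2<1/2$ for $u\le\pi/2$. This completes (11).

To prove (9), put $s=\sqrt v-1$ and $\chi=1-\cos u\in(0,2)$. The left side of (9) equals $s^2+2(1+s)\chi$. By (10) and (11),

$$H(u,v)\ge s^2+\min(1,1+s)\chi.$$

This settles the case $s\le0$. For $s>0$, the right side of (9) exceeds the left by at least

$$2s^2+\chi-2s\chi\ge2(s-\chi/2)^2\ge0.$$

Finally, $d^2/(2+d)=t/2$, which gives the area of $Q_t$. On $Q_t$ we have $u<\sqrt2<\pi/2$ and $v^\delta\le1+d/2$. Using (10), (11) and $\log(1+d)\ge2d/(2+d)$,

$$H(u,v)\le\left(1+\frac d2\right)\frac{2d^2}{(2+d)^2}+d-\log(1+d)\le\frac{2d^2}{2+d}=t.\qquad\square$$

Define the constants

$$\theta=(\pi\sqrt2)^{-1/5},\qquad M=1+\theta+\theta^2+\theta^3+\theta^4.$$

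From $0.742<\theta<0.7425$ we get $3<M<3.01$. Let $\gamma=\varepsilon\lambda^\alpha$ if $\alpha>1$, and $\gamma=\lambda$ if $\alpha=1$.

```
(generator for S_(α,λ) when 1 ≤ α < 2 and λ > 0)

set t ← G₂/γ
do at most five times
    generate ξ, ξ' uniformly on (0,1)
    set z ← 1 + √(Mtξ) exp(iπξ')
    set (U,V) ← (arg z, |z|²)
    if H(U,V) ≤ t and (U,V) ∉ Q_t then return K(U,γV)
generate (U,V) uniformly on Q_t
return K(U,γV)
```

THEOREM 4. *For all $1\le\alpha<2$ and $\lambda>0$, this algorithm returns a variate distributed exactly as $S_{\alpha,\lambda}$. It makes at most five tests, and $M<3.01$ tests on average. Its number of operations is bounded by an absolute constant.*

PROOF. Tilt the law of the pair $(U,E)$ in (1) by $e^{-\lambda K(U,E)}$, and put $V=E/\gamma$. Under the tilted law, $K(U,\gamma V)$ is distributed as $S_{\alpha,\lambda}$.

For $\alpha>1$ we have $\lambda K(u,\gamma v)=-(\gamma/\delta)\kappa(u)v^\delta$ and $\lambda^\alpha=\gamma(1/\delta-1)$. Therefore

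$$\log\mathbf E\{e^{-\lambda S_\alpha}\}+\gamma v+\lambda K(u,\gamma v)=\gamma H(u,v).$$

Direct substitution gives the same identity for $\alpha=1$. So the tilted density of $(U,V)$ is $(\gamma/\pi)e^{-\gamma H}$.

The nonnegative function $H$ does not depend on $\gamma$, and $\iint e^{-\gamma H}\,du\,dv=\pi/\gamma$ for every $\gamma>0$. By uniqueness of Laplace transforms,

$$|C_t|=\pi t.$$

A uniform point of $C_t$, with $t=G_2/\gamma$, thus has density

$$\int_{H(u,v)}^\infty\frac{\gamma^2te^{-\gamma t}}{\pi t}\,dt=\frac\gamma\pi e^{-\gamma H(u,v)}.$$

It remains to show that, given $t$, the final pair $(U,V)$ of the algorithm is uniform on $C_t$.

The point $z$ is uniform on the upper half of the disc $|z-1|^2\le Mt$. The map $z\mapsto(\arg z,|z|^2)$ is one-to-one on the upper half-plane and doubles areas. Each candidate is therefore uniform on a set of area $M\pi t$. By (9) and $M>3$, that set contains $C_t$.

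Since $|Q_t|/|C_t|=\theta^5$, each test succeeds with probability $(1-\theta^5)/M=1-\theta$. With probability $\theta^5$, all five tests fail, and the final pair is uniform on $Q_t$. With probability $1-\theta^5$, it is uniform on $C_t\setminus Q_t$. These probabilities are the relative areas of the two sets, so the pair is uniform on $C_t$. The expected number of tests is $\sum_{j=0}^4\theta^j=M$. $\square$

REMARK 3. A two-sided classical tempered stable (CGMY) variable of index $0<\alpha<2$ is an affine combination of two independent variables of the form $S_{\alpha,\lambda}$; see Grabchak (2026). Theorems 2 and 4 therefore give exact generation in uniformly bounded worst-case time for this whole family. $\square$

REMARK 4. Unlike Kanter's formula, our generators contain branches. The theorems count operations on real numbers, and we make no claims about timings or rounding errors. General gamma tilting, by a factor $x^\nu e^{-\lambda x}$, is not treated here. $\square$

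## Appendix: the complete generator for the unilateral case

The input is $0<\alpha<1$ and $\lambda>0$. The variates $\xi_1,\ldots,\xi_9$ are independent and uniform on $(0,1)$. The function $r$ is given by (5).

```
T ← λ^α − log(ξ₁ξ₂)
w ← λ^α/T
a ← √( (1−w) / (1 − w + 27α(1−α)w/5) )
r₊ ← r(α),  r₋ ← r(1−α)
ρ ← a(r₊ + r₋)/(1−w)

if ξ₃ < 13ρ/21 then
    if ξ₃ < ρ/3          then X ← ξ₄^(1/3),  Y ← 1 − X²ξ₅
    else if ξ₃ < 10ρ/21  then X ← 1 + ξ₄/7,  Y ← ξ₅
    else                      X ← 8ξ₄/7,     Y ← 1 + ξ₅/8
    U ← πaX
    if ξ₆ < r₊/(r₊ + r₋) then V ← 1 − α + r₊Y else V ← 1 − α − r₋Y
    if U < π and 0 < V < 1 then
        J ← B(U) V^(1−α)
        if J (1−V)^α ≥ w then return (J T^(1−α))^(−1/α)

X ← ξ₇^(1/3) ξ₈,  Y ← 1 − ξ₇^(2/3)
U ← πaX
if ξ₉ < r₊/(r₊ + r₋) then V ← 1 − α + r₊Y else V ← 1 − α − r₋Y
return (B(U) (TV)^(1−α))^(−1/α)
```

## References

J. M. Chambers, C. L. Mallows, and B. W. Stuck, "A method for simulating stable random variables," *Journal of the American Statistical Association*, vol. 71, pp. 340–344, 1976.

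L. Devroye, "Random variate generation in one line of code," in: *Proceedings of the 1996 Winter Simulation Conference*, pp. 265–272, 1996.

L. Devroye, "Random variate generation for exponentially and polynomially tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 19, article 18, 2009.

L. Devroye, "The acceptance-complement method revisited," arXiv:2607.21275, 2026.

M. Grabchak, "Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$)," arXiv:2604.17732, 2026.

D. Greaves, "Extended one-liners for the gamma, Poisson, and binomial distributions," arXiv:2609.11539, 2026.

M. Hofert, "Sampling exponentially tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 22, article 3, 2011.

L. F. James, "Lamperti-type laws," *Annals of Applied Probability*, vol. 20, pp. 1303–1340, 2010.

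M. Kanter, "Stable densities under change of scale and total variation inequalities," *Annals of Probability*, vol. 3, pp. 697–707, 1975.

R. A. Kronmal and A. V. Peterson, "A variant of the acceptance-rejection method for computer generation of random variables," *Journal of the American Statistical Association*, vol. 76, pp. 446–451, 1981.

C. L. Mallows, "Problem 6245," *American Mathematical Monthly*, vol. 87, p. 584, 1980.

Y. Qu, A. Dassios, and H. Zhao, "Random variate generation for exponential and gamma tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 31, article 19, 2021.

G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, New York, 1994.

D. N. Shanbhag and M. Sreehari, "On certain self-decomposable distributions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 38, pp. 217–222, 1977.

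R. Weron, "On the Chambers-Mallows-Stuck method for simulating skewed stable random variables," *Statistics and Probability Letters*, vol. 28, pp. 165–171, 1996.
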